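\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\DeclareMathOperator{\var}{var}

\begin{document}
\begin{center}
{\LARGE\bf Nonparametric estimates of least bias\\[0.5ex] for any number of samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~A smooth functional of $k$ distributions is to be estimated from independent
samples of sizes $n_1,\ldots,n_k$. For fixed $k$, Withers and Nadarajah gave estimates whose bias is
formally $O(n^{-p})$, where $n=\min n_a$. We find the order of the least possible bias for all $k$ and all sample
sizes, including many samples of bounded size. Let $w_a$ bound the contribution of the $a$th distribution to the first $2p$ von Mises
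derivatives, and suppose that $\sum w_a^2/n_a\le1$. Up to factors depending only on $p$, the least bias that can be guaranteed is
\[
\Big(\sum_a w_a^2/n_a\Big)^p+\sum_{a:\,n_a\le 2p-2}w_a^{n_a+1}.
\]
The lower bound holds for all estimates, whatever their variance. The upper bound is attained by
evaluating the functional at no more than $8p^3$ reweighted empirical distributions. No derivatives are calculated, and the
variance is unchanged to first order. For $k$ equally weighted strata with $m$ observations each, a smooth functional of the
pooled distribution either has an unbiased estimate or has least bias of exact order $k^{-m}$.
For a function of the pooled mean we find the exact constant.

\noindent
{\bf AMS 2020 Subject Classifications:}~~Primary 62G05; Secondary 62C20, 62D05.

\noindent
{\bf Keywords and Phrases:}~~Bias reduction; Extrapolation; Minimax bias; Multisample;
Stratified sampling; von Mises derivatives.

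\section{Introduction and summary}

Let $F=(F_1,\ldots,F_k)$ be unknown distributions, observed through independent random samples of sizes
$n_1,\ldots,n_k$, and let $\widehat F$ be the vector of empirical distributions. Put $n=\min n_a$ and $N=\sum n_a$.
For a smooth functional $T$, Withers and Nadarajah (2010) correct $T(\widehat F)$ by terms built from the first $2p-2$ von Mises
derivatives of $T$. Their estimate $T_{np}(\widehat F)$ has bias $O(n^{-p})$ in the sense of a formal expansion
in which $k$ is fixed and $n\to\infty$. They give it explicitly for $p\le4$; see also Withers and Nadarajah (2008).

For one sample there is now a rigorous theory. Jiao and Han (2020) analyze the jackknife, the bootstrap and
Taylor corrections in the binomial model. Chassagneux {\it et al.} (2019) justify the expansion of $ET(\widehat F)$
under conditions on the functional derivatives of $T$, and extrapolate in the sample size as in the generalized
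jackknife of Schucany {\it et al.} (1971). For a function with $s$ derivatives of a parameter of effective dimension $d$, a remainder of order
$(d/n)^{s/2}$ is obtained by Koltchinskii and Zhilova (2021), Zhou {\it et al.} (2021), Koltchinskii and Li (2023) and Chang
and Kuchibhotla (2026). All of these results concern a large number of observations with a common distribution, or at least a common mean.

In a stratified survey or a replicated experiment, $k$ is large and $n$ may be 2. A bound $O(n^{-p})$ then gives no information,
and the bias of $T_{np}(\widehat F)$ can be of order $k^{-1}$ for every $p$ (Example 7.1). First and second order theory for such
designs was given by Krewski and Rao (1981) and Rao and Wu (1985). We know of no result that gives the least attainable bias.

We determine its order here for every design. Suppose that the derivatives of $T$ of order $r\le2p$ with respect to
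$F_{a_1},\ldots,F_{a_r}$ are bounded by $w_{a_1}\cdots w_{a_r}$. For example, a smooth functional of the mixture $\sum w_aF_a$ has this property, up to a constant. Set
\begin{equation}
v=\sum_{a=1}^k w_a^2/n_a,\qquad u=\sum_{a:\,n_a\le2p-2}w_a^{n_a+1}.
\label{vu}
\end{equation}
Our main result is that, whenever $v\le1$,
\begin{equation}
c\,(v^p+u)\ \le\ \sup_T\,\inf_{\widehat T}\,\sup_F\,\big|E\widehat T-T(F)\big|\ \le\ C\,(v^p+u),
\label{main}
\end{equation}
where $c,C>0$ depend only on $p$. The first supremum is over all such functionals and the infimum is over all estimates.
For fixed $k$ and large $n$ we have $u=0$ and $v=O(n^{-1})$. So (\ref{main}) contains the rate $n^{-p}$, with a proof, and shows that
it cannot be improved under this smoothness. For $k$ strata of size $m$ with $w_a=1/k$, the rate is $k^{-\min(p,m)}$.

Section 2 states the smoothness condition, in a form that allows unbounded derivatives.
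Section 3 expands the bias of a weighted empirical estimate. The weights enter the expansion only through their power sums,
and the remainder is bounded uniformly in $k$.

Section 4 constructs an estimate $\widetilde T_p$ attaining the upper bound in (\ref{main}). A sample of size $m$ has only $m$ subsample sizes
over which to extrapolate. We use instead a continuous family of positive weights whose power sums of orders $2,\ldots,m$ are all proportional to one
parameter, and extrapolate that parameter to zero. The estimate does not depend on $\{w_a\}$. It needs $O(N)$ calculations
if one evaluation of $T$ does.

Section 5 proves the lower bound. Section 6 treats a fixed functional of the pooled distribution of $k$ samples of size $m$.
In particular, for observations in $[0,1]$, the least bias for a function $g$ of the pooled mean is asymptotic to
\[
k^{-m}\,\frac{2^{1-2m}}{(m+1)!}\,\max_{0\le\theta\le1}\theta(1-\theta)\,\big|g^{(m+1)}(\theta)\big|
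\]
unless $g$ is a polynomial of degree at most $m$.
Section 7 gives examples. The last of them shows that two observations per sample suffice to reach the range of dimensions known for identically
distributed data, and that one does not. Appendices A, B and C contain three of the proofs.

\section{Functional partial derivatives and notation}

For $1\le a\le k$, let ${\cal X}_a$ be a Borel subset of $R^{s_a}$ and let $b_a:{\cal X}_a\to[0,\infty)$ be measurable.
Let ${\cal G}$ be the set of $G=(G_1,\ldots,G_k)$ such that $G_a$ is a distribution on ${\cal X}_a$ with $\int b_a\,dG_a<\infty$.
A {\it direction} $\nu=(\nu_1,\ldots,\nu_k)$ is a linear combination of differences of members of ${\cal G}$. Set
$\|\nu\|=\sum_a\int b_a\,d|\nu_a|$.

We call $T:{\cal G}\to R$ {\it smooth of order $2p$ with bound $(M,b)$} if the following holds. On the convex hull of any finite subset of
${\cal G}$, $T$ has $2p$ continuous derivatives. For $1\le r\le 2p$ they are given by
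\begin{equation}
D^rT(G)[\nu^1,\ldots,\nu^r]=\sum_{a_1,\ldots,a_r}\int\cdots\int
T_G\begin{pmatrix}a_1&\cdots&a_r\\x_1&\cdots&x_r\end{pmatrix}d\nu^1_{a_1}(x_1)\cdots d\nu^r_{a_r}(x_r),
\label{der}
\end{equation}
with kernels that do not depend on the chosen subset and satisfy
\begin{equation}
\left|T_G\begin{pmatrix}a_1&\cdots&a_r\\x_1&\cdots&x_r\end{pmatrix}\right|\le M\,b_{a_1}(x_1)\cdots b_{a_r}(x_r).
\label{env}
\end{equation}
We do not require the kernels to be centered. Centering them at $G$ gives the partial derivatives of Withers and Nadarajah (2010, Section 2).
The kernels, and the functions of the data that occur below, are assumed jointly measurable. By (\ref{env}),
\begin{equation}
\big|D^rT(G)[\nu^1,\ldots,\nu^r]\big|\le M\|\nu^1\|\cdots\|\nu^r\|.
\label{norm}
\end{equation}

Let $F\in{\cal G}$ be the true value. Let $w_a$ be positive numbers with
\[
\int b_a^{2p}\,dF_a\le w_a^{2p},
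\]
and define $v$ and $u$ by (\ref{vu}). The bounded case of Section 1 is $b_a\equiv w_a$, $M=1$.
Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $p$.

List all the observations as $X_1,\ldots,X_N$, and let $a(i)$ be the sample containing $X_i$. Let $\Delta_i$ be the direction with
component $\delta_{X_i}-F_{a(i)}$ in place $a(i)$ and zero elsewhere. By (\ref{der}) and Fubini's theorem, for fixed $G,\nu^2,\ldots,\nu^r$,
\begin{equation}
E\,D^rT(G)[\Delta_i,\nu^2,\ldots,\nu^r]=0.
\label{cent}
\end{equation}

Let $\omega_1,\ldots,\omega_N\ge0$ be nonrandom weights summing to one within each sample, and let $\widehat F_\omega$ be the corresponding vector of weighted
empirical distributions. Put
\[
Y_i=\omega_i\Delta_i,\qquad S=\sum_iY_i=\widehat F_\omega-F,\qquad W_{aj}=\sum_{i:\,a(i)=a}\omega_i^j .
\]
Then $F+\sum t_iY_i\in{\cal G}$ for all $t_i\in[0,1]$. Also $E\|Y_i\|^{2p}\le\varepsilon_i^{2p}$, where $\varepsilon_i=2\omega_iw_{a(i)}$. Set
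\[
V=\sum_i\varepsilon_i^2=4\sum_aw_a^2W_{a2}.
\]

\section{Expansions for bias}

Throughout this section $T$ is smooth of order $2p$ with bound $(M,b)$. In general $\|S\|$ is not small, so the Taylor remainder
cannot be bounded pathwise. Its mean is nevertheless small.

\begin{lemma}\label{rem}
For any weights,
\[
\Big|ET(\widehat F_\omega)-T(F)-\sum_{r=2}^{2p-1}E\,D^rT(F)[S,\ldots,S]/r!\Big|\le2MV^p .
\]
\end{lemma}

The proof, which iterates Lindeberg's replacement argument, is in Appendix A. Chassagneux {\it et al.} (2019) give expansions of this kind
for one sample with equal weights.

We next evaluate the terms of the sum. Let $\pi$ be a partition of $\{1,\ldots,r\}$, and let ${\bf a}=(a_1,\ldots,a_r)$ be sample labels
that are constant on the blocks of $\pi$. Write $a_B$ for the label of block $B$. Draw one observation from $F_{a_B}$ for each block $B$, independently,
and put the corresponding direction $\Delta$ in every argument of $D^rT(F)$ that belongs to $B$. Let $J_\pi({\bf a})$ be the mean of the result.
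Write $\pi\le\sigma$ if $\pi$ refines $\sigma$. For ${\bf a}$ constant on the blocks of $\sigma$, set
\[
K_\sigma({\bf a})=\sum_{\pi\le\sigma}{\rm Mob}(\pi,\sigma)J_\pi({\bf a}),
\]
where Mob is the M\"obius function of the lattice of partitions. This is the classical passage from moments to cumulants.
Sch\"afer (2024) uses the same lattice to study the iterated bootstrap.

\begin{lemma}\label{pow}
For $2\le r\le2p-1$,
\begin{equation}
E\,D^rT(F)[S,\ldots,S]=\sum_\sigma\sum_{\bf a}K_\sigma({\bf a})\prod_{B\in\sigma}W_{a_B,|B|},
\label{powsum}
\end{equation}
where $\sigma$ ranges over the partitions of $\{1,\ldots,r\}$ with no block of size one, and ${\bf a}$ over the labels constant on its blocks.
The coefficients do not depend on the weights, and
\begin{equation}
|K_\sigma({\bf a})|\le CM\prod_{B\in\sigma}w_{a_B}^{|B|}.
\label{Kb}
\end{equation}
\end{lemma}

\begin{proof}
For indices $i_1,\ldots,i_r$, let $\pi$ be the partition recording which of them are equal, and let ${\bf a}=(a(i_1),\ldots,a(i_r))$.
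By M\"obius inversion,
\[
E\,D^rT(F)[\Delta_{i_1},\ldots,\Delta_{i_r}]=J_\pi({\bf a})=\sum_{\sigma\le\pi}K_\sigma({\bf a}).
\]
Multiply by $\omega_{i_1}\cdots\omega_{i_r}$ and sum over the indices. The condition $\sigma\le\pi$ says just that the indices are constant on each
block of $\sigma$. This gives (\ref{powsum}) with $\sigma$ unrestricted. If $\sigma$ has a block of size one, so does every refinement of it,
and then $K_\sigma=0$ by (\ref{cent}). Finally $|J_\pi({\bf a})|\le M2^rw_{a_1}\cdots w_{a_r}$ by (\ref{norm}) and H\"older's inequality, which gives (\ref{Kb}).
\end{proof}

\section{Estimates of bias $O(v^p+u)$}

By (\ref{powsum}), we would like the power sums $W_{a2},W_{a3},\ldots$ to vanish. No real weights achieve this, but we can reach it by extrapolation up to order $n_a$.

For $m\ge1$ put $\zeta_{mj}=\sum_{i=1}^m\{2i/(m^2+m)\}^j$. Define polynomials $e_0(\lambda),\ldots,e_m(\lambda)$ by
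\begin{equation}
\sum_{r=0}^me_r(\lambda)z^r=\exp\Big\{z+\lambda\sum_{j=2}^m(-1)^{j-1}\zeta_{mj}z^j/j\Big\}+O(z^{m+1}).
\label{edef}
\end{equation}
Let $c_{m0}(\lambda),\ldots,c_{m,m-1}(\lambda)$ be the roots of $\sum_r(-1)^re_r(\lambda)x^{m-r}$, and put $P_{mj}(\lambda)=\sum_ic_{mi}(\lambda)^j$.

\begin{lemma}\label{wts}
For all $\lambda$ in an open interval containing $1$, the roots are real and positive, and their sum is one.
Each $P_{mj}$ is a polynomial in $\lambda$ of degree at most $j/2$. Moreover,
\[
P_{mj}(0)=0\quad(2\le j\le m),\qquad P_{m,m+1}(0)=(-1)^{m+1}/m!.
\]
\end{lemma}

\begin{proof}
We have $\sum_re_rz^r=\prod_i(1+c_{mi}z)$, and so
\begin{equation}
\log\sum_{r=0}^me_r(\lambda)z^r=\sum_{j\ge1}(-1)^{j-1}P_{mj}(\lambda)z^j/j.
\label{newton}
\end{equation}
Comparison with (\ref{edef}) gives $P_{m1}=1$ and $P_{mj}(\lambda)=\lambda\zeta_{mj}$ for $2\le j\le m$.
The first $m$ power sums determine the roots. Hence at $\lambda=1$ the roots are $2i/(m^2+m)$, $1\le i\le m$. These are simple and positive,
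so the roots remain real and positive for real $\lambda$ near 1.

In (\ref{edef}) every factor $\lambda$ carries at least $z^2$. So $e_r$ has degree at most $r/2$, and by (\ref{newton}) $P_{mj}$ has degree at most $j/2$.
At $\lambda=0$ we have $e_r=1/r!$, and the left side of (\ref{newton}) is $z-z^{m+1}/(m+1)!+O(z^{m+2})$. This gives $P_{m,m+1}(0)$.
\end{proof}

Fix distinct points $\lambda_1,\ldots,\lambda_p$ that lie in the interval of Lemma \ref{wts} for every $m\le4p-3$. At these points list the roots in increasing order.
Put $\gamma_l=\prod_{j\ne l}\lambda_j/(\lambda_j-\lambda_l)$. Then
\begin{equation}
\sum_{l=1}^p\gamma_lf(\lambda_l)=f(0)\quad\mbox{for every polynomial $f$ of degree less than $p$.}
\label{lag}
\end{equation}
All these numbers depend only on $p$.

Divide each sample into groups as follows. If $n_a<2p-1$, the sample is a single group. Otherwise cut it into groups of
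size $2p-1$, adding any remaining observations to the last group. Every group then has size at most $4p-3$.
For $0\le t<1$, give the members $i=0,\ldots,m-1$ of a group of size $m$ in sample $a$ the weights
\begin{equation}
(m/n_a)\,c_{m,\,i+\lfloor mt\rfloor}(\lambda),
\label{weights}
\end{equation}
with the second subscript taken modulo $m$. Let $\widehat F_{\lambda,t}$ be the resulting vector of weighted empirical distributions. Our estimate is
\begin{equation}
\widetilde T_p=\sum_{l=1}^p\gamma_l\int_0^1T\big(\widehat F_{\lambda_l,t}\big)\,dt.
\label{est}
\end{equation}
The integrand changes only at fractions with denominator at most $4p-3$, so it is constant on each of fewer than $8p^2$ intervals.
Thus (\ref{est}) needs fewer than $8p^3$ evaluations of $T$, whatever the values of $k$ and $n_1,\ldots,n_k$.

Let $L=DT(F)[\widehat F-F]$ be the usual linear term. It has mean zero and variance at most $M^2v$.

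\begin{theorem}\label{upper}
Let $T$ be smooth of order $2p$ with bound $(M,b)$.

(i) If $v\le1$, then $|E\widetilde T_p-T(F)|\le CM(v^p+u)$.

(ii) If $v\le1$ and $p\ge2$, then $E\{\widetilde T_p-T(F)-L\}^2\le CM^2v^2$. The same bound holds for $T(\widehat F)$.

(iii) If $T$ is a polynomial of total degree less than $2p$, and of degree at most $n_a$ in $F_a$ for each $a$, then $\widetilde T_p$ is unbiased.
\end{theorem}

\begin{proof}
The weights (\ref{weights}) are at most $4p/n_a$, so $W_{a2}\le4p/n_a$ and $V\le16pv$. Their power sums
\[
W_{aj}(\lambda)=\sum_{\mbox{\scriptsize groups in sample }a}(m/n_a)^jP_{mj}(\lambda)
\]
do not depend on $t$, and are polynomials in $\lambda$ of degree at most $j/2$. Define
\begin{equation}
A(\lambda)=\sum_{r=2}^{2p-1}\frac1{r!}\sum_\sigma\sum_{\bf a}K_\sigma({\bf a})\prod_{B\in\sigma}W_{a_B,|B|}(\lambda),
\label{A}
\end{equation}
with inner sums as in (\ref{powsum}). This polynomial has degree at most $(2p-1)/2$, hence at most $p-1$. Lemmas \ref{rem} and \ref{pow} and (\ref{lag}) give
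\begin{equation}
\big|E\widetilde T_p-T(F)-A(0)\big|\le CMv^p.
\label{bias}
\end{equation}

Let $2\le j\le2p-1$. If $n_a\ge j$, every group in sample $a$ has size at least $j$, so $W_{aj}(0)=0$. If $n_a<j$, the sample
is a single group and $W_{aj}(0)=P_{n_a,j}(0)$, which is bounded by $C$. So by (\ref{Kb}),
\[
|A(0)|\le CM\sum_{r=2}^{2p-1}\sum_\sigma\prod_{B\in\sigma}U_{|B|},\qquad\mbox{where }U_j=\sum_{a:\,n_a<j}w_a^j.
\]
For the samples counted in $U_j$ we have $n_a\le2p-2$, so $w_a^2\le n_av\le2p$. Since $2\le n_a+1\le j$, it follows that $U_j\le Cu$ and $u\le Cv\le C$.
Each product is therefore at most $Cu$. This proves (i).

Under the conditions of (iii), the remainder in Lemma \ref{rem} is zero. Also $K_\sigma({\bf a})=0$ whenever some block has $|B|>n_{a_B}$, since $T$ is then
differentiated more than $n_{a_B}$ times with respect to $F_{a_B}$. So $A(0)=0$, which proves (iii). Part (ii) is proved in Appendix B.
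\end{proof}

\begin{note}
The average over $t$ is needed only for (ii). With $t$ fixed, (i) and (iii) hold using $p$ evaluations of $T$. By contrast,
$T_{np}(\widehat F)$ contains $(p-1)$-fold integrals of derivatives with respect to $\widehat F$. These have of order $N^{p-1}$ terms unless the kernels factor.
\end{note}

\begin{note}
For a group of size two the weights have the form $(1\pm\delta)/2$. These are Fay's replicate weights; see Judkins (1990).
Extrapolating them to zero variance is close to the simulation extrapolation of Cook and Stefanski (1994), in the version for replicates due to
Devanarayan and Stefanski (2002). The weights (\ref{edef}) remove the cumulants of orders $2,\ldots,m$ together.
We have not tried to choose $\{\lambda_l\}$ so as to make $C$ small, and $C$ may be large.
\end{note}

\section{Lower bounds for bias}

An {\it estimate} is any function of the data that has a finite mean for every $F$. Allowing randomization would change nothing, since we can condition on the data.
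The {\it least bias} for $T$ is
\[
{\cal B}(T)=\inf_{\widehat T}\sup_F\big|E\widehat T-T(F)\big|.
\]
We need the following facts about moments on $[0,1]$. The polynomial is of Bernstein--Szeg\H{o} type, and the gap in (ii) is a case of the
formula of Skibinsky (1967). Appendix C gives a direct proof.

\begin{lemma}\label{mom}
Let $m\ge1$.

(i) For $0\le\theta\le1$ there are a monic polynomial $H_\theta$ of degree $m+1$, whose coefficients are polynomials in $\theta$, and an affine function $\ell_\theta$, such that
\[
|H_\theta(x)|\le\ell_\theta(x)\quad(0\le x\le1),\qquad\ell_\theta(\theta)=2^{1-2m}\theta(1-\theta).
\]

(ii) For $0<\theta<1$ there are finitely supported distributions $\Pi^+$ and $\Pi^-$ on $[0,1]$, with mean $\theta$ and the same first $m$ moments, such that
$\int x^{m+1}d(\Pi^+-\Pi^-)=4^{1-m}\theta(1-\theta)$.
\end{lemma}

\begin{theorem}\label{lower}
Let $k,n_1,\ldots,n_k\ge1$ and $w_1,\ldots,w_k>0$ be arbitrary, subject to $v\le1$. Take ${\cal X}_a=R^{s_a}$ and $b_a\equiv w_a$,
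and let ${\cal T}$ be the class of functionals that are smooth of order $2p$ with bound $(1,b)$. Then
\[
c\,(v^p+u)\le\sup_{T\in{\cal T}}{\cal B}(T)\le C\,(v^p+u).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}(i). For the lower bound it is enough to give one functional for each term.

{\it The term $u$.} Choose a point $y_a\in{\cal X}_a$, put $\mu_a=F_a(\{y_a\})$, and let
\[
T(F)=\eta\sum_{a:\,n_a\le2p-2}(w_a\mu_a)^{n_a+1}.
\]
Mixed derivatives vanish. Since $w_a^2\le2p$ for the samples in this sum, the $r$th order kernel for $F_a$ is at most $\eta\,(2p)!\,(2p)^pw_a^r$ in absolute value.
So $T\in{\cal T}$ for a suitable $\eta>0$ depending only on $p$.

Restrict each $F_a$ to $y_a$ and one other point. The mean of any estimate is then a polynomial of degree at most $n_a$ in each $\mu_a$.
Draw the $\mu_a$ independently, either all from $\Pi^+$ or all from $\Pi^-$, using Lemma \ref{mom}(ii) with $m=n_a$ and $\theta=1/2$.
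The polynomial has the same average in the two cases, while the averages of $T$ differ by
\[
\eta\sum_{a:\,n_a\le2p-2}4^{-n_a}w_a^{n_a+1}.
\]
This difference is at most $2{\cal B}(T)$, so ${\cal B}(T)\ge cu$.

{\it The term $v^p$.} We construct well separated values of $F$ for which the laws of the data are linearly dependent.
Put $\rho_a=w_a^2/n_a^2$, so that $\sum n_a\rho_a=v$. Let $\Lambda>0$ and $q_a=\lceil e^{\Lambda\rho_a}\rceil\le2e^{\Lambda\rho_a}$.
For each $a$ choose disjoint sets $\Omega_{aj}\subset{\cal X}_a$, $1\le j\le4n_a$, each with $q_a$ points.
A {\it word} $z$ selects one point $z_{aj}$ from every $\Omega_{aj}$. Let $F_a^z$ be uniform on $z_{a1},\ldots,z_{a,4n_a}$, and define
\[
{\rm dist}(z,z')=\sum_{a,j}\rho_a\,I(z_{aj}\ne z'_{aj}).
\]
There are at least $e^{4\Lambda v}$ words. Fewer are close to any given word: there are $2^{4N}$ sets of positions $(a,j)$, and a set
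whose $\rho_a$ total less than $2v$ can be filled in at most $2^{4N}e^{2\Lambda v}$ ways. So a maximal set ${\cal Z}$ of words at mutual distance at least $2v$ satisfies
\[
|{\cal Z}|\ge2^{-8N}e^{2\Lambda v}.
\]
On the other hand, under all the $F^z$ the data take values in one set, of size
\[
\prod_a(4n_aq_a)^{n_a}\le e^{\Lambda v}\prod_a(8n_a)^{n_a}.
\]
Fix $\Lambda$ so large that this is less than $|{\cal Z}|$. The laws of the data under $F^z$, $z\in{\cal Z}$, are then linearly dependent.
Hence there are numbers $\alpha_z$ with $\sum|\alpha_z|=1$ such that
\begin{equation}
\sum_{z\in{\cal Z}}\alpha_zE_{F^z}\widehat T=0\quad\mbox{for every estimate }\widehat T.
\label{dep}
\end{equation}

Let $\phi(G)$ be the Euclidean vector with coordinates $w_aG_a(\{y\})$, for $1\le a\le k$ and $y\in\bigcup_j\Omega_{aj}$. For distinct $z,z'\in{\cal Z}$,
\[
|\phi(F^z)-\phi(F^{z'})|^2={\rm dist}(z,z')/8\ge v/4.
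\]
Fix an infinitely differentiable $\beta$ with $\beta(0)=1$ and $\beta=0$ on $[1/25,\infty)$. Put
\[
f(y)=\eta\,v^p\sum_{z\in{\cal Z}}{\rm sign}(\alpha_z)\,\beta\big(|y-\phi(F^z)|^2/v\big),\qquad T(G)=f(\phi(G)).
\]
The summands have disjoint supports. The derivatives of $y\mapsto\beta(|y|^2)$ have operator norms bounded independently of the dimension.
So for $r\le2p$ the $r$th derivative of $f$ has norm at most $C\eta v^{p-r/2}\le C\eta$.
The map $\phi$ is linear, and a unit mass in place $a$ has an image of length at most $w_a$. Hence $T\in{\cal T}$ for a suitable $\eta>0$ depending only on $p$.
By (\ref{dep}),
\[
\sum_{z\in{\cal Z}}\alpha_z\big\{T(F^z)-E_{F^z}\widehat T\big\}=\eta v^p,
\]
and therefore ${\cal B}(T)\ge\eta v^p$.
\end{proof}

\begin{note}
Priors with matching moments are a standard tool; see Lepski {\it et al.} (1999). Signed bumps on a packing are used by Nemirovski (2000) to bound
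the risk of estimates of smooth functionals, and the count of ${\cal Z}$ is the Gilbert--Varshamov argument. Here exact linear dependence replaces the
usual information inequality, so that no bound on the variance is needed. Taking $\log q_a$ proportional to $\rho_a$ makes the count work for all designs.
\end{note}

\section{Functionals of a pooled distribution}

The functionals in Theorem \ref{lower} depend on the design. We now fix the functional, take $n_1=\cdots=n_k=m$ with $m\ge1$ fixed, and let $k\to\infty$.
Constants in this section may depend on $m$ and on the functional. For observations in $[0,1]$, let $\mu_a$ be the mean of $F_a$ and put $\overline\mu=k^{-1}\sum\mu_a$.
For $g\in C^{m+1}[0,1]$ define
\[
h=g^{(m+1)}/(m+1)!,\qquad\Gamma_m(g)=2^{1-2m}\max_{0\le\theta\le1}\theta(1-\theta)|h(\theta)|.
\]

\begin{theorem}\label{exact}
Let ${\cal X}_a=[0,1]$ and $T(F)=g(\overline\mu)$, where $g\in C^{2m+2}[0,1]$. Then
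\[
\lim_{k\to\infty}k^m{\cal B}(T)=\Gamma_m(g).
\]
The limit is attained by an estimate that needs $O(k)$ calculations and differs from $\widetilde T_{m+1}$ by $O(k^{-m})$, uniformly in the data.
\end{theorem}

\begin{proof}
We first show, assuming only $g\in C^{m+1}[0,1]$, that
\begin{equation}
\liminf_{k\to\infty}\,k^m\inf_\Phi\sup_{[0,1]^k}\big|\Phi(\mu_1,\ldots,\mu_k)-g(\overline\mu)\big|\ge\Gamma_m(g),
\label{poly}
\end{equation}
where $\Phi$ ranges over polynomials of degree at most $m$ in each variable. Fix $0<\theta<1$ and take $\Pi^\pm$ from Lemma \ref{mom}(ii).
Write $E_\pm$ for the mean when the $\mu_a$ are drawn independently from $\Pi^\pm$. Then $E_+\Phi=E_-\Phi$.

Change the law of the $\mu_a$ from $\Pi^-$ to $\Pi^+$ one at a time. At step $a$, expand $g$ about $\xi_a=k^{-1}\sum_{a'\ne a}\mu_{a'}$.
The terms of order up to $m$ cancel. As $g^{(m+1)}$ is uniformly continuous, the mean of $g(\overline\mu)$ changes by
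\[
k^{-m-1}\big\{4^{1-m}\theta(1-\theta)\,Eh(\xi_a)+o(1)\big\},
\]
uniformly in $a$. Also $E(\xi_a-\theta)^2=O(k^{-1})$ uniformly in $a$. Summing over $a$,
\[
k^m\big\{E_+g(\overline\mu)-E_-g(\overline\mu)\big\}\to4^{1-m}\theta(1-\theta)h(\theta).
\]
The supremum in (\ref{poly}) is at least half of $|E_+g(\overline\mu)-E_-g(\overline\mu)|$. Since $\theta$ was arbitrary, (\ref{poly}) follows.
For Bernoulli $F_a$, the mean of any estimate is a polynomial $\Phi$ of this kind. So $\liminf k^m{\cal B}(T)\ge\Gamma_m(g)$.

For the upper bound take $p=m+1$ and $b_a\equiv1/k$. Each sample is a single group. In (\ref{A}) at $\lambda=0$, only blocks of size at least $m+1$ contribute.
Since $r\le2m+1$, the partition $\sigma$ has a single block. For this partition,
\[
K_\sigma(a,\ldots,a)=k^{-r}g^{(r)}(\overline\mu)\,\kappa_r(F_a),
\]
where $\kappa_r$ is the $r$th cumulant. The terms with $r\ge m+2$ total $O(k^{-m-1})$. So (\ref{bias}) and Lemma \ref{wts} give, uniformly in $F$,
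\begin{equation}
E\widetilde T_{m+1}-T(F)=-k^{-m-1}h(\overline\mu)\sum_a(-1)^m\kappa_{m+1}(F_a)/m!+O(k^{-m-1}).
\label{lead}
\end{equation}
Now $(-1)^m\kappa_{m+1}(F_a)/m!$ is $\mu_a^{m+1}$ plus a linear combination of products of at most $m$ noncentral moments. Each such product has an unbiased estimate
based on the $a$th sample, which we write as $X_{a1},\ldots,X_{am}$. Since $H_\theta$ is monic of degree $m+1$, there is a polynomial $q$, depending only on $m$, with
\[
E\,q(\theta,X_{a1},\ldots,X_{am})=(-1)^m\kappa_{m+1}(F_a)/m!-H_\theta(\mu_a).
\]
Let $\overline X$ be the mean of all the observations, and put
\[
T^*=\widetilde T_{m+1}+k^{-m-1}h(\overline X)\sum_aq(\overline X,X_{a1},\ldots,X_{am}).
\]
The product $h(\theta)q(\theta,\cdot)$ is bounded and uniformly Lipschitz in $\theta$, and $E|\overline X-\overline\mu|\le k^{-1/2}$.
So replacing $\overline X$ by $\overline\mu$ changes $ET^*$ by $O(k^{-m-1/2})$. With (\ref{lead}) this gives
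\[
ET^*-T(F)=-k^{-m}h(\overline\mu)\,k^{-1}\sum_aH_{\overline\mu}(\mu_a)+O(k^{-m-1/2}).
\]
By Lemma \ref{mom}(i), and because $\ell_\theta$ is affine,
\[
\Big|k^{-1}\sum_aH_{\overline\mu}(\mu_a)\Big|\le k^{-1}\sum_a\ell_{\overline\mu}(\mu_a)=\ell_{\overline\mu}(\overline\mu)=2^{1-2m}\overline\mu(1-\overline\mu).
\]
Hence the bias of $T^*$ is at most $k^{-m}\Gamma_m(g)+O(k^{-m-1/2})$ in absolute value.
\end{proof}

Halmos (1946) showed that only polynomial functionals can be estimated without bias. The next result measures how far every other smooth functional of
the pooled distribution is from having this property.

\begin{corollary}\label{dich}
Let $U$ be a functional of one distribution, smooth of order $2m$ with bounded kernels, and let $T(F)=U(k^{-1}\sum F_a)$.
If $D^{m+1}U\equiv0$, then $\widetilde T_m$ is unbiased. Otherwise ${\cal B}(T)$ is of exact order $k^{-m}$, and $\widetilde T_m$ attains this order.
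\end{corollary}

\begin{proof}
$T$ is smooth of order $2m$ with $b_a\equiv1/k$ and $M$ independent of $k$. With $p=m$ we have $v=1/(km)$ and $u\le k^{-m}$.
Theorem \ref{upper} gives the first statement and the upper bound.

Suppose $D^{m+1}U\not\equiv0$. Then this derivative is nonzero somewhere on the convex hull of some finite set of distributions. By continuity it is nonzero
at a relative interior point, and by polarization it is nonzero there at some $[\nu,\ldots,\nu]$. So there are $G^0$ and $G^1$ such that
$g(\theta)=U((1-\theta)G^0+\theta G^1)$ has $\Gamma_m(g)>0$. Take $F_a=(1-\mu_a)G^0+\mu_aG^1$ with $0\le\mu_a\le1$. Then $T(F)=g(\overline\mu)$, and the mean of any estimate is a
polynomial of degree at most $m$ in each $\mu_a$. Now apply (\ref{poly}).
\end{proof}

\section{Examples}

\begin{example}
Take $k$ samples of size $m\ge2$ in $[0,1]$, and $T(F)=\overline\mu^{\,2}$. Let $Z(F)=k^{-2}\sum\sigma_a^2$, where $\sigma_a^2$ is the variance of $F_a$.
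Then $ET(\widehat F)=T(F)+Z(F)/m$ and $EZ(\widehat F)=(1-1/m)Z(F)$. The recursion (1.2) of Withers and Nadarajah (2010) gives $T_i=-Z$ for all $i\ge1$, so
\[
ET_{np}(\widehat F)-T(F)=m^{-p}k^{-2}\sum_a\sigma_a^2.
\]
If the variances are bounded away from zero, this is of order $k^{-1}$ for every $p$. By Theorem \ref{upper}(iii), $\widetilde T_2$ is unbiased.
\end{example}

\begin{example}
Take $k$ bivariate samples of size $m$ in $[0,1]\times[1,2]$, and let $T(F)$ be the ratio of the first pooled mean to the second.
All its kernels are bounded, and it is not a polynomial. By Corollary \ref{dich}, $\widetilde T_m$ has bias $O(k^{-m})$ and no estimate has
a smaller order of bias uniformly in $F$. So each extra observation per stratum gains exactly one power of $k$.
\end{example}

\begin{example}
Take $k$ samples of size two in $R^d$, with means $\mu_a$, and let $T(F)=g(\overline\mu)$. Let $p\ge2$. Suppose that the derivatives of $g$ of orders $1,\ldots,2p$
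have operator norms at most $M$. Suppose also that each $F_a$ has covariance at most the identity and that $\int|x-\mu_a|^{2p}dF_a\le C_0d^p$.
Here $d=d(k)=o(k)$, and constants may depend on $p$, $M$ and $C_0$.

Condition (\ref{env}) holds with $b_a(x)=|x-\mu_a|/k$. (The function $b_a$ may depend on the true $F$, since the estimate does not use it.)
So we can take $w_a=Cd^{1/2}/k$, and Theorem \ref{upper}(i) gives, for large $k$,
\[
|E\widetilde T_p-T(F)|\le C\big\{(d/k)^p+d^{3/2}/k^2\big\}.
\]
To bound the variance we use (\ref{ES}) and (\ref{split}) of Appendix B. The first term in (\ref{split}) is now
\[
(\omega_i/k)\big\langle\nabla g(\overline\mu+\xi_i)-\nabla g(\overline\mu),\,X_i-\mu_{a(i)}\big\rangle,\qquad
\xi_i=\sum_{j\ne i}(\omega_j/k)(X_j-\mu_{a(j)}).
\]
As $\xi_i$ is independent of $X_i$ and $E|\xi_i|^2\le d/k$, its mean square is at most $M^2(\omega_i/k)^2d/k$. The second term has mean square at most $Cd^2/k^4$.
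Summing over the $2k$ observations gives $\var(\widetilde T_p-L)\le Cd/k^2$. Therefore
\[
k\,E\{\widetilde T_p-T(F)-L\}^2\to0\quad\mbox{if }d=o\big(k^{1-1/(2p)}\big).
\]
This is the range of $d$ obtained for smoothness $2p$ and a common mean by Zhou {\it et al.} (2021). Here the $k$ means are unrelated.

With one observation per sample, the corresponding conclusion requires $d=o(k^{1/2})$, however large $p$ is. Let $g(y)=1-\exp(-|y|^2)$ and $d\le k/3$.
In the first case let every $F_a$ be uniform on $\{-1,1\}^d$, so that $T=0$. In the second let the $F_a$ be point masses at independent uniform points of $\{-1,1\}^d$.
The data have the same law in both cases. In the second, $E|\overline\mu|^2=d/k$ and $E|\overline\mu|^4\le3(d/k)^2$, so $ET\ge d/(2k)$.
Every estimate thus has bias at least $d/(4k)$ in absolute value for some $F$ satisfying the conditions above.
\end{example}

\section*{Appendix A}
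\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

This appendix proves Lemma \ref{rem}. Let
\[
R(G)=T(G)-T(F)-\sum_{r=1}^{2p-1}D^rT(F)[G-F,\ldots,G-F]/r!.
\]
The term $r=1$ has mean zero at $G=F+S$, so we must show that $|ER(F+S)|\le2MV^p$.
The derivatives of $R$ satisfy (\ref{cent}). By Taylor's theorem and (\ref{norm}), for $0\le j\le2p$,
\begin{equation}
\big|D^jR(G)[\nu^1,\ldots,\nu^j]\big|\le M\|G-F\|^{2p-j}\|\nu^1\|\cdots\|\nu^j\|/(2p-j)!.
\label{Rb}
\end{equation}
This also shows that all the means below exist.

Put $S_i=Y_1+\cdots+Y_i$, with $S_0=0$. For $0\le l\le p$, indices $I=(i_1>\cdots>i_l)$ and ${\bf t}\in[0,1]^l$, define
\[
\psi_{I,{\bf t}}(\nu)=D^{2l}R\Big(F+\sum_{j=1}^lt_jY_{i_j}+\nu\Big)[Y_{i_1},Y_{i_1},\ldots,Y_{i_l},Y_{i_l}].
\]
For $l=0$ this means $R(F+\nu)$, and we set $i_0=N+1$.

Let $l<p$ and $i<i_l$. Expand $\psi_{I,{\bf t}}(S_i)$ about $S_{i-1}$, with a second order integral remainder. The linear term has mean zero by (\ref{cent}),
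because $Y_i$ is independent of $S_{i-1},Y_{i_1},\ldots,Y_{i_l}$. Summing over $i$,
\begin{equation}
E\psi_{I,{\bf t}}(S_{i_l-1})=E\psi_{I,{\bf t}}(0)+\sum_{i<i_l}\int_0^1(1-t)\,E\psi_{(I,i),({\bf t},t)}(S_{i-1})\,dt.
\label{tel}
\end{equation}
Apply (\ref{tel}) $p$ times, starting from $l=0$. Since $R(F)=0$,
\[
ER(F+S)=\sum_{l=1}^p\ \sum_{i_1>\cdots>i_l}\int_{[0,1]^l}E\psi_{I,{\bf t}}(\nu_I)\prod_{j=1}^l(1-t_j)\,d{\bf t},
\]
where $\nu_I=0$ if $l<p$ and $\nu_I=S_{i_p-1}$ if $l=p$. In both cases (\ref{Rb}) and H\"older's inequality give
\[
|E\psi_{I,{\bf t}}(\nu_I)|\le\frac{M}{(2p-2l)!}\Big(\sum_{j=1}^l\varepsilon_{i_j}\Big)^{2p-2l}\prod_{j=1}^l\varepsilon_{i_j}^2
\le\frac{M(lV)^{p-l}}{(2p-2l)!}\prod_{j=1}^l\varepsilon_{i_j}^2.
\]
The sum of $\prod_j\varepsilon_{i_j}^2$ over $I$ is at most $V^l/l!$, and the integral of $\prod_j(1-t_j)$ is $2^{-l}$.
Also $l^{p-l}/(2p-2l)!\le\cosh\sqrt l\le e^{l/2}$. Hence
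\[
|ER(F+S)|\le MV^p\sum_{l\ge1}(\sqrt e/2)^l/l!<2MV^p.
\]

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

This appendix proves Theorem \ref{upper}(ii). Let $Q(G)=T(G)-T(F)-DT(F)[G-F]$. The average over $t$ of each weight (\ref{weights}) is $1/n_a$, and $\sum\gamma_l=1$. So
\[
\widetilde T_p-T(F)-L=\sum_{l=1}^p\gamma_l\int_0^1Q\big(\widehat F_{\lambda_l,t}\big)\,dt.
\]
By Minkowski's inequality it suffices to show that $EQ(F+S)^2\le CM^2V^2$ for any weights with $V\le16p$. Equal weights then give the statement about $T(\widehat F)$.

We use the Efron--Stein inequality in the following form (Boucheron {\it et al.}, 2013, Theorem 3.1). If $Z$ is a square integrable function of independent
variables $X_1,\ldots,X_N$, and $Z_i$ is a square integrable function of all of them except $X_i$, then
\begin{equation}
\var Z\le\sum_iE(Z-Z_i)^2.
\label{ES}
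\end{equation}
Let $\varphi$ be a functional whose first derivative satisfies (\ref{cent}). If its second derivative satisfies (\ref{norm}) with constant $M'$, the argument for
(\ref{tel}) gives the first inequality below. If its first derivative satisfies (\ref{norm}) with constant $M'$, then (\ref{ES}) gives the second:
\begin{equation}
|E\varphi(F+S)-\varphi(F)|\le M'V/2,\qquad\var\varphi(F+S)\le M'^2V.
\label{two}
\end{equation}
Both remain true if a term is omitted from $S$.

Take $Z=Q(F+S)$ and $Z_i=Q(F+S-Y_i)$. By (\ref{two}), $|EZ|\le MV/2$. By Taylor's theorem,
\begin{equation}
Z-Z_i=\varphi_i(F+S-Y_i)+r_i,\qquad|r_i|\le M\|Y_i\|^2/2,
\label{split}
\end{equation}
where $\varphi_i(G)=DT(G)[Y_i]-DT(F)[Y_i]$. Given $Y_i$, we have $\varphi_i(F)=0$. Since $2p\ge3$, the first two derivatives of $\varphi_i$ satisfy (\ref{norm}) with $M'=M\|Y_i\|$.
So by (\ref{two}),
\[
E\varphi_i(F+S-Y_i)^2\le M^2\varepsilon_i^2(V+V^2/4).
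\]
Since $2p\ge4$, we also have $Er_i^2\le M^2\varepsilon_i^4/4$. Now (\ref{ES}) gives
\[
\var Z\le2M^2V(V+V^2/4)+M^2V^2/2\le CM^2V^2,
\]
as required.

\section*{Appendix C}

This appendix proves Lemma \ref{mom}. Write $\tau=1-2\theta$ and $x=(1+\cos\vartheta)/2$, where $0\le\vartheta\le\pi$. Put
\begin{align*}
H_\theta(x)&=2^{-2m-1}\big\{\cos(m+1)\vartheta+2\tau\cos m\vartheta+\tau^2\cos(m-1)\vartheta\big\},\\
\ell_\theta(x)&=2^{-2m-1}\big\{1+2\tau(2x-1)+\tau^2\big\}.
\end{align*}
As a polynomial in $x$, $\cos(m+1)\vartheta$ has leading coefficient $2^{2m+1}$, so $H_\theta$ is monic.
The functions $H_\theta$ and $\ell_\theta$ are the real part and the modulus of
\[
2^{-2m-1}e^{i(m-1)\vartheta}(e^{i\vartheta}+\tau)^2.
\]
So $|H_\theta|\le\ell_\theta$. Completing the square,
\[
\ell_\theta(x)=2^{1-2m}\big\{(\theta-x)^2+x(1-x)\big\}.
\]
This proves (i).

Now let $0<\theta<1$, so that $|\tau|<1$. As $\vartheta$ goes from $0$ to $\pi$, the argument of $e^{i(m-1)\vartheta}(e^{i\vartheta}+\tau)^2$ goes continuously from $0$ to $(m+1)\pi$.
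Hence there are points $x_0>\cdots>x_{m+1}$ in $[0,1]$ with $H_\theta(x_j)=(-1)^j\ell_\theta(x_j)$.
The divided difference coefficients $\alpha_j=1/\prod_{i\ne j}(x_j-x_i)$ have signs $(-1)^j$, and $\sum\alpha_jf(x_j)=0$ for every polynomial $f$ of degree at most $m$.
Let $\Pi^+$ and $\Pi^-$ put masses proportional to $|\alpha_j|$ on the $x_j$ with $j$ even and $j$ odd, respectively. They have the same first $m$ moments.
Call their common mean $\theta'$.

Any monic polynomial of degree $m+1$ has the same integral with respect to $\Pi^+-\Pi^-$. Using first $H_\theta$ and then $H_{\theta'}$,
\[
2\ell_\theta(\theta')=\int x^{m+1}d(\Pi^+-\Pi^-)\le2\ell_{\theta'}(\theta').
\]
But $\ell_\theta(\theta')-\ell_{\theta'}(\theta')=2^{1-2m}(\theta-\theta')^2$. So $\theta'=\theta$, and the integral equals $4^{1-m}\theta(1-\theta)$. This proves (ii).

\end{document}
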